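# Speedup Factors of Optimal Priority Assignments for Periodic Tasks upon Unrelated Multiprocessors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider preemptive global scheduling upon $m$ unrelated processors under the greedy rule: in order of priority, each job takes its fastest free processor. We ask how much faster the processors must be for every feasible system to have *some* successful priority assignment. Time is continuous, tasks are periodic with implicit deadlines, and $\rho$ bounds the ratio between two nonzero rates of one task. We first show that EDF needs a speedup of exactly $m$, even if all rates are $0$ or $1$. We then prove our two main results: *(i)* suitable job-level fixed priorities, computed off-line, need a speedup of at most $6\rho$, whatever the number of processors, and *(ii)* the best task-level fixed priorities need $\Theta(\min\{\rho\sqrt m,m\})$. Upon identical processors with affinities, the two kinds of priorities are thus separated by a factor of order $\sqrt m$. Finally, when rates are unrestricted, even the best job-level priorities need $\Omega(m/\log m)$.

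## 1 Introduction

A real-time system must complete each of its jobs by a deadline, and these jobs often come from a finite set of periodic tasks. Upon a multiprocessor, the scheduler decides both which jobs run and where they run. The second decision matters most when the processors are *unrelated*, that is, when the execution rate depends on both the task and the processor. An important special case is that of *affinities*, where every rate is $0$ or $1$.

Cucu and Goossens [8] study a simple rule for such platforms, which we call the *greedy rule*. The active jobs are examined by decreasing priority, and each one takes the processor it runs fastest on among those still free. Once this rule and the rates are fixed, only the priorities remain to be chosen. We distinguish three ways of choosing them.

- **Earliest Deadline First (EDF).** Jobs are ordered by their deadlines.
- **Task-level fixed priorities.** The designer orders the tasks, as Rate Monotonic (RM) does by period.
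- **Job-level fixed priorities.** The designer orders the individual jobs. This includes the other two.

The tests of [8] decide whether *given* priorities meet all deadlines. We ask whether good priorities *exist*. We measure this by the speedup factor: the increase in processor speed after which every feasible system has a successful assignment of the chosen kind.

**Related research.** Upon identical processors all three choices have constant speedup factors. EDF needs at most $2-1/m$ [16], and Deadline Monotonic, a task-level policy, at most $3-1/m$ (see [7]). Predictability, the property that shorter executions never hurt, is due to Ha and Liu [11] for identical processors. It was extended to the greedy rule upon unrelated processors in [8, 9].

Upon unrelated processors and with affinities, the feasibility of implicit-deadline systems is decided by linear programming [2, 3], and partitioning the tasks achieves a constant speedup [15]. These solutions prescribe where the jobs run, which is not possible in our setting. Priority scheduling with affinities is analysed in [10], and a stronger dispatcher, which moves running jobs aside, in [6]. The closest speedup bounds that we know are those of Bonifaci et al. [5]. They are constant, and concern EDF with the stronger dispatcher and clustered or bi-level affinities. Affinities are also known to break the soft real-time guarantees of Linux's implementation of EDF [17]. We know of no earlier work on the speedup factor of the best priority assignment for arbitrary affinities or unrelated processors.

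**This research.** Let $\rho$ bound the ratio between two nonzero rates of the same task, so that affinities have $\rho=1$. For implicit-deadline periodic systems under the greedy rule, in continuous time, we obtain the following speedup factors.

| Priorities | $\rho$ constant | $\rho$ unrestricted |
|---|---|---|
| EDF | $m$ | $m$ |
| best task-level | $\Theta(\sqrt m)$ | $\Theta(m)$ |
| best job-level | $\Theta(1)$ | between $\Omega(m/\log m)$ and $m$ |

More precisely, the task-level factor is $\Theta(\min\{\rho\sqrt m,m\})$ for all $m$ and $\rho$. The job-level factor is at most $6\rho$, and this bound also holds for constrained deadlines. Its proof uses predictability to *construct* priorities: a job that misses its deadline is duplicated at a higher priority, and the unsuccessful copies are removed only at the end.

**Organization.** Section 2 gives the model. Section 3 contains preliminary results and treats EDF and RM. Job-level priorities are studied in Section 4 and task-level priorities in Section 5. Section 6 concludes.

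## 2 Definitions and assumptions

A *system* consists of tasks $\tau_1,\dots,\tau_n$ and processors $1,\dots,m$. Task $\tau_i$ has an offset $O_i\ge0$, a period $T_i$, a relative deadline $D_i\le T_i$ and an execution requirement $C_i>0$, all rational. It releases a job at each instant $t=O_i+aT_i$, $a=0,1,\dots$, and the *window* of that job is $[t,t+D_i)$. Such deadlines are called *constrained*, and they are *implicit* if $D_i=T_i$ for all $i$. The system is *synchronous* if all offsets are $0$. We write $P$ for the least common multiple of the periods.

Processor $j$ executes $\tau_i$ at rate $s_{i,j}\ge0$. The set $E_i=\{j\mid s_{i,j}>0\}$ of *eligible* processors is nonempty. After rescaling $C_i$ and the rates of $\tau_i$, we assume $\max_j s_{i,j}=1$, and we put $u_i=C_i/T_i$. Each task has a fixed *preference order* on $E_i$, by nonincreasing rate. The way ties are broken is part of the system.

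Preemption and migration are free, and a job uses at most one processor at a time. Unlike [8] we use continuous time, as is usual when speeds are scaled. A system is *feasible* if some schedule meets all its deadlines. Upon one processor, implicit-deadline tasks with $\sum u_i\le1$ are feasible [14].

**Definition 1 (Spread).** A system has *spread at most* $\rho\ge 1$ if $s_{i,j}\ge1/\rho$ for all $i$ and all $j\in E_i$.

A job is *active* from its release until it completes or reaches its deadline. Discarding late jobs in this way does not change whether some deadline is missed.

**Definition 2 (Greedy rule [8]).** At each instant the active jobs are taken by decreasing priority. Each receives its most preferred eligible processor among those not yet taken, and waits if there is none.

**Definition 3 (Priority assignments).** A *job-level assignment* is a total order on the jobs. A *task-level assignment* is a total order on the tasks, inherited by their jobs. An assignment *succeeds at speed* $\alpha$ if the greedy rule meets all deadlines when every rate is multiplied by $\alpha$.

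At speed $\alpha$, a job of $\tau_i$ must run for at least $C_i/\alpha$ time units in order to complete. It runs for at most $\rho C_i/\alpha$ time units, and for strictly less if it misses its deadline.

**Definition 4 (Speedup factors).** We denote by $\alpha_{\rm job}(m,\rho)$ the infimum of the speeds at which every feasible implicit-deadline system with $m$ processors and spread at most $\rho$ has a successful job-level assignment. The factors $\alpha_{\rm task}$, $\alpha_{\rm EDF}$ and $\alpha_{\rm RM}$ are defined in the same way for task-level assignments, EDF and RM.

## 3 Preliminary results

### 3.1 Monotonicity of the greedy rule

The two lemmas of this section are forms of the predictability result of [8, 9]. We prove them in the generality that we need. Both rest on the following observation.

$(\ast)$ *Let $B'\subseteq B$ be two sets of processors already taken, and let one job choose in each situation. Its rate is at least as high with $B'$ as with $B$, and the inclusion still holds after its choices are added to the two sets.*

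Indeed, the job has more options with $B'$. Moreover, if it takes $j$ with $B'$, then either $j\in B$, or $j$ is also its most preferred processor outside $B$.

**Lemma 1.** *Let $A'\subseteq A$ be two sets of active jobs with the same priorities, and let $J\in A'$. If the greedy rule applied to $A'$ gives processor $j$ to $J$, then applied to $A$ it gives $j$ to $J$ or to a job of higher priority.*

*Proof.* Go through $A$ by decreasing priority, down to $J$. By $(\ast)$, after each step the processors taken for $A'$ are among those taken for $A$. ∎

**Definition 5 (Priority list).** A *stream* is a set of jobs with pairwise disjoint windows, finitely many of which meet any bounded interval. Release times may be negative and unbounded below. A *priority list* is a finite sequence of streams, highest priority first.

The greedy schedule of a priority list is built one stream at a time. While it is active, each job uses its most preferred processor among those left free by the earlier streams.

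**Lemma 2.** *In a priority list, reduce some execution requirements, possibly to zero. Then every job that met its deadline still meets it.*

*Proof.* We show by induction on $q$ that, at every instant, the processors used by the first $q$ streams in the new schedule are among those they use in the old one. Assume this for $q-1$ and consider a job of stream $q$. By $(\ast)$, whenever it is active in both schedules it runs at least as fast in the new one. Its remaining work is therefore never larger in the new schedule. So it is active there only when it is active in the old one, and $(\ast)$ gives the inclusion for $q$. The comparison of remaining work also proves the lemma. ∎

Apply Lemma 2 to the jobs released before any given instant, each forming its own stream. It follows that an assignment which succeeds at some speed succeeds at all higher speeds.

### 3.2 Necessary conditions for feasibility

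**Definition 6 (Job classes).** For each task $\tau_i$ and each integer $0\le a<P/T_i$, the jobs of $\tau_i$ released at $O_i+aT_i+zP$, $z\in\mathbb Z$, form a *class*. Those with $z<0$ are fictitious. We write $\mathcal J$ for the finite set of classes.

A class $J$ is a stream. It has a requirement $C_J$, a set $E_J$ of eligible processors, and a window $W_J$, which is an arc of the circle $\mathbb R/P\mathbb Z$. We write $|W|$ for the measure of a subset $W$ of the circle, and $C(A)=\sum_{J\in A}C_J$.

**Lemma 3.** *In a feasible system $C_J\le|W_J|$ for every class $J$. Moreover, for every $A\subseteq\mathcal J$ and every set $Q$ of processors,*

$$C(A)\le\sum_{j=1}^m\Bigl|\bigcup_{J\in A:\ j\in E_J}W_J\Bigr|, \tag{1}$$

$$\sum_{i:\ E_i\subseteq Q}u_i\le|Q|. \tag{2}$$

*Proof.* No rate exceeds $1$, so each job of $J$ runs for at least $C_J$ time units within its window. This gives the first claim.

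Each class has $z-O(1)$ real jobs with windows inside $[0,zP)$. Processor $j$ can serve jobs of $A$ only at instants that lie, modulo $P$, in the $j$-th union of (1). Dividing by $z$ and letting $z\to\infty$ gives (1).

For (2), let $A$ consist of all classes of the tasks with $E_i\subseteq Q$. The left side of (1) is then $P\sum_{i:E_i\subseteq Q} u_i$, and the right side is at most $P|Q|$. ∎

In particular $u_i\le1$ and $\sum_i u_i\le m$. We will also use the following count.

$(\ast\ast)$ *If $T_\ell\le T_i$, an interval of length $T_i$ meets at most $T_i/T_\ell+2\le3T_i/T_\ell$ windows of $\tau_\ell$.*

### 3.3 The particular case of EDF and RM

**Theorem 4.** *For all $m$ and $\rho$, we have $\alpha_{\rm EDF}(m,\rho)=m$ and $m\le\alpha_{\rm RM}(m,\rho)\le3m$.*

*Proof.* At speed $\alpha$, the active job of highest priority always runs at rate $\alpha$.

Suppose that EDF at speed $m$ misses a deadline $t_1$. Call a job *urgent* if its deadline is at most $t_1$. Let $t_0$ be minimal such that some urgent job is active at every instant of $[t_0,t_1)$. The urgent jobs active in this interval are released at $t_0$ or later, so they require at most $(t_1-t_0)\sum u_i\le m(t_1-t_0)$ units. They receive at least that much, yet one of them is unfinished, a contradiction.

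Suppose that RM at speed $3m$ misses a deadline of $\tau_i$. During that window, the tasks of period at most $T_i$ receive at least $3mT_i$ units. By $(\ast\ast)$ the jobs concerned require at most $3mT_i$ units, and we have the same contradiction.

For the lower bounds, let $\alpha<m$ and take a rational $c$ with $\alpha/m<c<1$. All nonzero rates are $1$.

- For $1\le j\le m$, task $X_j$ has period $1$, requirement $c$ and offset $(j-1)/m$. It is eligible on $\{1,j\}$ and prefers processor $1$.
- Task $Z$ has offset $0$, an integer period $T>\max\{1,\alpha/(1-c)\}$ and requirement $(1-c)T$. It is eligible on processor $1$ only.

Placing each $X_j$ on processor $j$ shows that the system is feasible. At speed $\alpha$, every job of $X_j$ stays active for at least $1/m$ time units, so a job of some $X_j$ is active at every instant. Before time $T-1$ these jobs outrank $Z$ under both policies, and one of them takes processor $1$. The first job of $Z$ thus receives at most $\alpha<(1-c)T$ units. ∎

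## 4 Job-level fixed priorities

In this section we first show that job-level priorities can remove the dependence on $m$. We then show that they cannot remove the dependence on $\rho$.

### 4.1 An upper bound independent of the number of processors

It is natural to raise the priority of a job that misses its deadline. However, this reorders the schedule, and the interference that justified an earlier promotion may disappear. We therefore leave the job where it is and add a *copy* of it at a higher priority. Copies are scheduled as independent jobs.

Fix any order on $\mathcal J$, and let

$$K=\bigl\lfloor\log_2\bigl(C(\mathcal J)/C_{\min}\bigr)\bigr\rfloor+3,\qquad\text{where } C_{\min}=\min_iC_i .$$

Sets $\mathcal J=A_1\supseteq A_2\supseteq\dots\supseteq A_K$ define a priority list. It contains a copy of each class of $A_K$, then a copy of each class of $A_{K-1}$, and so on, with the fixed order inside each group. The copies coming from $A_q$ are said to have *level* $q$. The schedule of this list is invariant under translation by $P$. Hence the jobs of one copy either all meet their deadlines or all miss them.

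> **Algorithm 1: Construction of job-level priorities**
>
> 1. Set $A_1:=\mathcal J$ and $A_2:=\dots:=A_K:=\emptyset$.
> 2. While there are $q<K$ and $J\in A_q\setminus A_{q+1}$ whose level-$q$ copy misses its deadlines at speed $6\rho$, add $J$ to $A_{q+1}$.
> 3. Keep only the highest copy of each class, and return the resulting order.

The loop stops after fewer than $K|\mathcal J|$ iterations. From now on $A_1,\dots,A_K$ denote the final sets. We put $b_q=\sum_{q'\ge q}C(A_{q'})$, so that $b_{K+1}=0$.

**Lemma 5.** *If the system is feasible and has spread at most $\rho$, then $C(A_{q+1})\le b_q/4$ for $1\le q<K$.*

*Proof.* Consider the schedule at the end of the loop. Let $B_j$ be the subset of the circle on which processor $j$ runs a copy of level at least $q$. A copy of $J$ runs for at most $C_J/6$ time units per period, so

$$\sum_j|B_j|\le b_q/6 .$$

Let $J\in A_{q+1}$. Its level-$q$ copy missed its deadlines when $J$ was added to $A_{q+1}$. Since then copies have only been added, so by Lemma 2 it still misses them. This copy is thus active throughout $W_J$, and it runs for at most $C_J/6\le|W_J|/6$ time units. During the rest of $W_J$, every processor of $E_J$ is held by a copy of level at least $q$. Hence

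$$|W_J\setminus B_j|\le\tfrac15\,|W_J\cap B_j|\qquad\text{for all }j\in E_J .$$

Fix $j$, and let $U_j$ be the union of the arcs $W_J$ with $J\in A_{q+1}$ and $j\in E_J$. Choose a minimal subfamily of these arcs with the same union. Among three arcs with a common point, one is contained in the union of the other two. So each point lies in at most two chosen arcs. Summing over the chosen arcs,

$$|U_j|\le|B_j|+\sum|W_J\setminus B_j|\le|B_j|+\tfrac15\sum|W_J\cap B_j|\le\tfrac75|B_j| .$$

By (1), $C(A_{q+1})\le\sum_j|U_j|\le\frac7{30}b_q\le b_q/4$. ∎

We now show that the levels shrink geometrically, in the spirit of the layer argument of [1] for on-line load balancing.

**Theorem 6.** *Every feasible constrained-deadline system of spread at most $\rho$ has a job-level assignment that succeeds at speed $6\rho$. The assignment can be taken to depend only on the task of a job and on its release time modulo $P$.*

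*Proof.* We prove $b_{q+1}\le b_q/2$ by downward induction on $q$. This is clear for $q=K$. If $q<K$ and $b_{q+2}\le b_{q+1}/2$, then Lemma 5 gives

$$b_{q+1}/2\le b_{q+1}-b_{q+2}=C(A_{q+1})\le b_q/4 .$$

In particular $b_1=C(\mathcal J)+b_2\le C(\mathcal J)+b_1/2$, so $b_1\le2C(\mathcal J)$. It follows that $b_K\le2^{2-K}C(\mathcal J)<C_{\min}$, and $A_K$ is empty.

The highest copy of each class therefore has level less than $K$. Since the loop has stopped, this copy meets its deadlines. By Lemma 2 it still does so after we delete all other copies and all fictitious jobs. What remains is the greedy schedule of the original system under the returned order. Two jobs of one class are never active together, so their relative order is immaterial. ∎

### 4.2 A lower bound for large spread

**Theorem 7.** *For every $m\ge2$ there is a feasible synchronous implicit-deadline system with $m$ processors and spread at most $m^2$ for which no job-level assignment succeeds at speed $\alpha=(m-1)/(4\ln m)$.*

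*Proof.* Take an integer $\Lambda\ge8\alpha$, and put $T=\Lambda^{m-1}$ and $N=2m^3T$. The system has two kinds of tasks.

- For $1\le j<m$, task $X_j$ has period and requirement $\Lambda^j$. It is eligible on $\{1,j+1\}$, with rate $1$, and prefers processor $1$.
- There are $N$ *small* tasks of period $T$ and requirement $T/N$. Their rate is $1$ on processor $1$ and $1/m^2$ on every other processor.

Placing $X_j$ on processor $j+1$ and the small tasks on processor $1$ shows that the system is feasible. Suppose that some assignment succeeds at speed $\alpha$, and consider the interval $[0,T)$. Call an instant *useful* if a small job runs on processor $1$.

We claim that each window of $X_j$ contains an interval of length $\Lambda^j/(2\alpha)$ with no useful instant. Let $J$ be the job of that window. Let $t_J$ be the first instant of the window at which no small job of higher priority than $J$ is active, or the end of the window if there is no such instant. All small jobs are released at $0$, so none becomes active later.

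If $J$ runs at an instant before $t_J$, then all active small jobs of higher priority run too, because they are eligible everywhere. There are thus fewer than $m$ of them at the first such instant, and one of these runs at every later such instant. Each runs for at most $m^2T/(N\alpha)$ time units. Hence $J$ runs for at most $m^3T/(N\alpha)=1/(2\alpha)$ time units before $t_J$.

Since $J$ needs $\Lambda^j/\alpha$ time units, it stays active for at least $\Lambda^j/(2\alpha)$ time units from $t_J$ on. During this time it outranks all active small jobs, and it prefers processor $1$. This proves the claim.

Let $f_j$ be the largest fraction of useful time in an interval $[a\Lambda^j,(a+1)\Lambda^j)\subseteq[0,T)$ with $a$ an integer. For $j\ge1$, such an interval consists of $\Lambda$ cells of length $\Lambda^{j-1}$. By the claim, at least $\Lambda/(2\alpha)-2\ge\Lambda/(4\alpha)$ of the cells contain no useful instant. So $f_j\le(1-\frac1{4\alpha})f_{j-1}$. As $f_0\le1$, we get

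$$f_{m-1}\le e^{-(m-1)/(4\alpha)}=1/m .$$

In $[0,T)$ the small jobs therefore receive at most

$$\frac{\alpha T}m+(m-1)\frac{\alpha T}{m^2}<\frac{2\alpha T}m<\frac T{2\ln m}<T$$

units. They require $T$ units, a contradiction. ∎

**Corollary 8.** *We have $\alpha_{\rm job}(m,\rho)\le\min\{6\rho,m\}$. If $\mu=\min\{m,\lfloor\sqrt\rho\rfloor\}\ge2$, then $\alpha_{\rm job}(m,\rho)\ge(\mu-1)/(4\ln\mu)$.*

*Proof.* The upper bound follows from Theorems 4 and 6. For the lower bound, apply Theorem 7 to $\mu$ processors and make the others ineligible. ∎

## 5 Task-level fixed priorities

In this section we determine $\alpha_{\rm task}$ up to an absolute constant. Deadlines are implicit throughout.

### 5.1 The upper bound

Let $k=\lfloor\sqrt m\rfloor$. For a set $Q$ of processors, let $F_i(Q)$ consist of the $k$ processors of $E_i\cap Q$ that $\tau_i$ prefers, or of all of $E_i\cap Q$ if it has fewer than $k$ elements.

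A task that runs in $Q\setminus F_i(Q)$ has found $k$ processors busy, and at high speed this is rare. We will therefore count the load of $\tau_i$ only on $F_i(Q)$, for a suitable $Q$. We must also protect each task from higher-priority tasks of longer period.

**Definition 7 (Nested sequence).** A *piece* of $\tau_i$ is a triple $(i,Q,x)$ with $E_i\cap Q\ne\emptyset$ and with *weight* $x>0$. It *charges* $x$ to each processor of $F_i(Q)$. A finite sequence of pieces is *nested* if, whenever $(\ell,Q',x')$ precedes $(i,Q,x)$ and $E_\ell\cap Q\ne\emptyset$, we have $Q\subseteq Q'$ and $T_\ell\le T_i$.

We first allow several pieces per task. The proof splits along a tight set, as in the Halmos–Vaughan proof of Hall's theorem [12].

**Lemma 9.** *Let $Q$ be a set of processors with real capacities $c_j$, and let $I$ be a set of tasks with weights $w_i>0$. Suppose that*

$$\sum_{i\in I:\ E_i\cap Q\subseteq R}w_i\le\sum_{j\in R}c_j\qquad\text{for all }R\subseteq Q. \tag{3}$$

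*Then there is a nested sequence of pieces of tasks in $I$, using only subsets of $Q$, such that the pieces of each $i\in I$ have total weight $w_i$ and each $j\in Q$ is charged at most $kc_j$.*

*Proof.* Condition (3) implies that $c_j\ge0$ for $j\in Q$ and that $E_i\cap Q\neq\emptyset$ for $i\in I$. We use induction on $|Q|+|I|$, the case $I=\emptyset$ being trivial.

Let $i\in I$ have the smallest period. Subtract $x$ from $w_i$, and subtract $x/k$ from $c_j$ for each $j\in F_i(Q)$, where $x\in[0,w_i]$ is the largest value for which (3) remains true. Start the sequence with $(i,Q,x)$, unless $x=0$. This piece satisfies the nesting condition with respect to all later pieces. It charges each processor $k$ times the capacity that the processor lost. It thus remains to find a sequence for the new weights and capacities.

If the new weight of $i$ is zero, remove $i$ and apply the induction hypothesis.

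Otherwise, (3) is an equality for some $R$ for which it would fail if $x$ were increased. This set meets $F_i(Q)$, so $R\ne\emptyset$. It does not contain $E_i\cap Q$, since in that case the left side of (3) would decrease at least as fast as the right side. So $R\ne Q$.

Let $I_1=\{\ell\in I\mid E_\ell\cap Q\subseteq R\}$ and $I_2=I\setminus I_1$. The pair $(R,I_1)$ inherits (3). So does $(Q\setminus R,I_2)$: for $R'\subseteq Q\setminus R$, subtract the equality for $R$ from the inequality for $R\cup R'$. By induction both pairs have sequences, and we append the first and then the second. They charge disjoint sets of processors. No task of $I_1$ is eligible in $Q\setminus R$, so the result is nested. ∎

Next we keep one piece per task, using the rounding method of Beck and Fiala [4] and Karp et al. [13].

**Lemma 10.** *Every feasible system has a nested sequence with exactly one piece $(i,Q_i,u_i)$ per task, in which each processor is charged at most $2k$.*

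*Proof.* By (2), Lemma 9 applies to all tasks and all processors, with $w_i=u_i$ and $c_j=1$. Give each resulting piece $(i,Q,x)$ a variable $y$, initially $x/u_i$. The variables of each task sum to $1$. The *load* of a processor is the sum of $yu_i$ over the pieces that charge it, and is initially at most $k$.

Call a variable *floating* if $0<y<1$. Call a processor *guarded* if the sum of $1-y$ over the floating pieces that charge it exceeds $k$.

Suppose there are $f>0$ floating variables, belonging to $g$ tasks. The sum of $1-y$ over all of them is $f-g>0$. Each piece charges at most $k$ processors, so fewer than $f-g$ processors are guarded. Preserving the $g$ task sums and the loads of the guarded processors thus imposes fewer than $f$ linear equations on the floating variables. Move these variables along a nonzero solution until one of them reaches $0$ or $1$. Repeat until no variable is floating.

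The load of a processor does not change until the first time it is unguarded. After that it can grow by at most $k$ in total, since $u_i\le1$ and only floating variables move. So all final loads are at most $2k$. Keep the pieces with $y=1$ and give them the weights $u_i$. A subsequence of a nested sequence is nested. ∎

**Theorem 11.** *Every feasible implicit-deadline system of spread at most $\rho$ has a task-level assignment that succeeds at speed $\alpha=10\rho\sqrt m$. The same assignment succeeds for every choice of offsets.*

*Proof.* Order the tasks as in Lemma 10, highest priority first. This order does not depend on the offsets. Suppose that a job $J$ of $\tau_i$ misses its deadline. By $(\ast\ast)$, a task $\tau_\ell$ with $T_\ell\le T_i$ runs for at most $3\rho u_\ell T_i/\alpha$ time units in the window of $J$.

Fix $j\in E_i\cap Q_i$. Whenever $J$ waits, processor $j$ runs a task $\tau_\ell$ of higher priority. The sequence is nested, so $Q_i\subseteq Q_\ell$ and $T_\ell\le T_i$. There are two cases.

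- *$j\in F_\ell(Q_\ell)$.* The values $u_\ell$ of such tasks sum to at most $2k$. This case therefore lasts for at most $6k\rho T_i/\alpha$ time units.
- *$j\notin F_\ell(Q_\ell)$.* Since $j\in E_\ell\cap Q_\ell$, the set $F_\ell(Q_\ell)$ consists of $k$ processors that $\tau_\ell$ prefers to $j$. They are all held by tasks that precede $\tau_\ell$. These tasks are eligible in $Q_\ell$, so their periods are at most $T_\ell$. Hence $k+1$ tasks of period at most $T_i$ are running. As $\sum u_\ell\le m$, this case lasts for at most $3\rho mT_i/((k+1)\alpha)$ time units.

The job $J$ itself runs for less than $\rho T_i/\alpha$ time units. Adding up,

$$T_i<\frac{\rho T_i}\alpha\Bigl(1+6k+\frac{3m}{k+1}\Bigr)\le\frac{10\rho\sqrt m}\alpha\,T_i=T_i ,$$

a contradiction. ∎

### 5.2 The lower bound

**Theorem 12.** *Let $m\ge8$, $d=\lfloor\sqrt{m/8}\rfloor$ and $r=\min\{\lfloor\rho\rfloor,d\}$. There is a feasible synchronous implicit-deadline system with $m$ processors and spread at most $\rho$ for which no task-level assignment succeeds at speed $\alpha=dr/32$. This holds however the ties between equal rates are broken.*

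*Proof.* Take an integer $L\ge4\alpha$ and put

$$T=2\binom{m-1}d,\qquad\gamma=\frac1{4\alpha},\qquad\delta=\frac r{2\alpha}=2r\gamma=\frac{16}d .$$

The system has two kinds of tasks.

- For each processor $j$ there is a *long* task $Z_j$, eligible on $j$ only, with period $LT$ and requirement $LT/2$.
- For each set $E$ of $d+1$ processors and each $h\in E$ there is a *short* task $X_{h,E}$, eligible on $E$, with requirement $1$. Its rate is $1$ on $h$ and $1/r$ on the rest of $E$.

The periods of the short tasks lie in $[T,T+\gamma/(2L)]\subseteq[T,2T]$. They have the form $p_i\gamma/\Lambda$, where $\Lambda$ is a common integer and the $p_i$ are distinct primes. By the prime number theorem, such periods exist when $\Lambda$ is large enough.

Place $Z_h$ and the $T/2$ tasks $X_{h,E}$ on processor $h$. Their values $u_i$ sum to at most $1$, so the system is feasible. Suppose that some task-level assignment succeeds at speed $\alpha$.

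*Step 1: each short task $X_{h,E}$ outranks some $Z_j$ with $j\in E$.* All long tasks are active throughout $[0,2T)$, because $LT/(2\alpha)\ge2T$. If every $Z_j$ with $j\in E$ outranked $X_{h,E}$, the first job of $X_{h,E}$ would never run.

*Step 2: many disjoint groups of short tasks can block one long task.* Let $Q$ be the set of the $4d$ processors whose long tasks have the lowest priorities. For a set $S$ of $d$ processors disjoint from $Q$, and for $h\in S$, we call

$$\{X_{h,S\cup\{j\}}\mid j\in Q\}$$

a *batch*. Distinct batches are disjoint. By Step 1 and the choice of $Q$, the task $X_{h,S\cup\{j\}}$ outranks $Z_j$.

A uniformly random set of $d$ processors meets $Q$ with probability at most $4d^2/m\le1/2$. So there are at least $\frac d2\binom md\ge dT/4$ batches.

The *tail* of a batch consists of its $3d$ tasks of lowest priority. Apply the greedy rule to the tail alone, with one active job per task, and say that the batch *blocks* $j\in Q$ if $j$ is taken. At most $d$ of these jobs are placed in $S$. Each of the others takes its own processor of $Q$, for which no other task of the batch is eligible. Hence every batch blocks at least half of $Q$. Some processor $j^*\in Q$ is therefore blocked by at least $dT/8=2T/\delta$ batches.

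By Lemma 1, whenever the whole tail of such a batch is active, $j^*$ is held by a task that outranks $Z_{j^*}$.

*Step 3: if every task of a batch releases a job in $[t,t+\gamma]$, then its whole tail is active throughout $[t+\gamma,t+\delta)$.* At any instant before $t+\delta$, each of these jobs has received less than $\alpha\delta/r=1/2$ unit from processors other than $h$. If $r=1$, this bound holds with $h$ included, so no job has completed.

Let $r>1$. Then $h$ is the first preference of every job of the batch. At any instant before $t+\delta$, its $r$ jobs of highest priority have together received less than $r/2+\alpha\delta=r$ units. So one of them is active at every instant of $[t+\gamma,t+\delta)$. Since $r\le d$, they outrank the tail, and no job of the tail runs on $h$ in this interval. Each job of the tail has thus received less than $1/2+\alpha\gamma<1$ unit.

*Step 4: the batches eventually line up.* Choose $\lceil2T/\delta\rceil$ batches that block $j^*$, and number them $b=0,1,\dots$. By the Chinese remainder theorem there is an integer $z\ge0$ such that $p_i$ divides $z+br\Lambda$, for every $b$ and every task $\tau_i$ of batch $b$. Put $t_0=z\gamma/\Lambda$. Then every task of batch $b$ releases a job at

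$$t_0+br\gamma=t_0+b\delta/2 .$$

For each integer $0\le a<2L$, it therefore also releases a job in $[t,t+\gamma]$, where $t=t_0+b\delta/2+aT$. As $\gamma\le\delta/2$, Steps 2 and 3 show that $Z_{j^*}$ cannot run in

$$\bigl[\,t_0+aT+(b+1)\delta/2,\ \ t_0+aT+(b+2)\delta/2\,\bigr).$$

As $a$ and $b$ vary, these intervals cover an interval of length $2LT$. That interval contains a whole window of $Z_{j^*}$, whose deadline is missed. ∎

**Corollary 13.** *For all $m$ and $\rho$,*

$$\frac{\min\{\rho\sqrt m,\,m\}}{1024}\le\alpha_{\rm task}(m,\rho)\le\min\{10\rho\sqrt m,\,3m\}.$$

*Proof.* The upper bound follows from Theorems 4 and 11. A single task with $u_i=1$ shows that $\alpha_{\rm task}\ge1$, which gives the lower bound for $m<8$. For $m\ge8$ we use Theorem 12, where $d\ge\sqrt{m/32}$ and $r\ge\min\{\rho,\sqrt m\}/\sqrt{32}$. ∎

**Corollary 14.** *For every $m\ge8$ there is a synchronous implicit-deadline system upon $m$ identical processors with affinities that has a successful job-level assignment at speed $6$, but no successful task-level assignment at speed $\lfloor\sqrt{m/8}\rfloor/32$.*

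*Proof.* Apply Theorem 6 to the system of Theorem 12 with $\rho=1$. ∎

## 6 Conclusion

We studied how much the choice of priorities alone can achieve under the greedy rule, for implicit-deadline periodic tasks. When the spread is bounded, and in particular with affinities, the speedup factor is $m$ for EDF, of order $\sqrt m$ for the best task-level priorities, and constant for the best job-level priorities. Upon identical processors without affinities, all three factors are constant. When the spread is unrestricted, no fixed priorities improve on the factor of EDF by more than $O(\log m)$.

We did not optimize the constants, and the systems of Theorems 7 and 12 have superpolynomially many tasks. Two questions remain open. The first is the exact growth of $\alpha_{\rm job}$ with $\rho$, which for $m\ge\sqrt\rho$ lies between $\Omega(\sqrt\rho/\log\rho)$ and $O(\rho)$. The second is whether the guarantee of Theorem 6 can be obtained without examining a whole hyperperiod.
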